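# ON THE UNDECIDABILITY OF MYOPIC OPTIMALITY AND CONSISTENCY FOR BANDITS WITH DEPENDENT ARMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A slot machine has $k$ arms, and arm $a$ pays one unit with probability $p_a$ and otherwise nothing. The vector $(p_1,\dots,p_k)$ is fixed but unknown. Its a priori distribution $F$ is known and has finite support, and its coordinates may be dependent. Let $W_n(F,S)$ be the expected winnings of a strategy $S$ in $n$ plays.

The myopic strategy $S_1$ always uses an arm of largest a posteriori mean. More generally, $S_j$ makes the play that would be optimal if at most $j$ plays remained. We call $S_1$ *consistent* if $W_n(F,S_1)/n\to E\max_a p_a$.

Bradt and Karlin [1] studied two arms whose probabilities are either $(p,q)$ or $(q,p)$. They proved that $S_1$ is optimal when $p+q=1$ and consistent in all cases. They recorded the conjecture, checked for small $n$, that it is always optimal in this problem, and showed that it fails for other priors. Feldman [2] proved the conjecture. Further cases and criteria are due to Berry [3], Kelley [4], Rodman [5], and Chen, Lin and Zhang [6]. Conditions under which $S_1$ is inconsistent are given in [7]. For a non-Bayesian relative of $S_1$, based on least squares with normal errors, Slivkins, Xu and Zuo [8] characterize consistency in every finite model.

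One would like a criterion that tells, for any given $F$, whether $S_1$ is optimal for every $n$, or at least whether it is consistent. We show that no effective criterion exists for either question.

In Sections 2 and 3 every arm has success probability $p$ or $1-p$, where $p$ is any fixed rational in $(1/2,1)$. This is the case solved in [1], with more arms and a general prior. For a suitable fixed $k$ it is undecidable, given a rational $F$, whether $S_1$ is optimal for every $n$. The same holds for each $S_j$, with $k$ depending on $j$. In particular, no computable amount of checking for small $n$ settles the question.

In Section 4 one arm of known success probability is added. It is then impossible to distinguish the priors for which $S_1$ is exactly optimal for every $n$ from those for which it is inconsistent. Every standard of performance between these two is therefore undecidable. The conclusions of Sections 3 and 4 survive small relative changes in the a priori probabilities.

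In Section 5 success probabilities 0 and 1 are also allowed. No algorithm can then distinguish limiting winnings per play of at most $\varepsilon$ from limiting winnings of at least $1-\varepsilon$. With one further probability allowed, we construct a single bandit with rational data for which this limit is not a computable number. Section 6 proves that optimality is undecidable for two arms if the observations may take finitely many values instead of two.

Undecidability is known for partially observed processes whose hidden state changes [9], and for an exact threshold problem in robust control with a fixed parameter ranging over a continuum [10]. For finitely many unchanging hypotheses, several problems that are undecidable in general have algorithms [11], [12]. The simulation of counter machines has been used for constrained random walks [13] and for probabilistic automata [14], and the device of storing a counter in an exponent is borrowed from work such as [14]. The new difficulty here is that a bandit has no states in which to keep a program. Every arm is always available, the winnings are the observations, and the computation must be strictly best among all strategies for all horizons at once.

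## 2. A Bandit Which Follows a Graph.

**2.1.** In Sections 2 to 5, $p$ is rational, $1/2<p<1$, and
$$q=1-p,\qquad \rho=q/p,\qquad \tau=1/(p-q),\qquad g=(1-\rho)/6 .$$
We consider non-randomized strategies, since the others are mixtures of these.

Let $\Gamma$ be a finite directed bipartite graph whose classes $V_0,V_1$ each have $N\ge3$ vertices. Assume that no two edges have the same tail and head, and that some edge leaves the head of every edge. The arms are the edges of $\Gamma$, together with an arm $*$ of known success probability
$$\mu=p-\lambda(p-q),\qquad \lambda=\frac{N(1+\rho)+(1-\rho)/2}{N(3+\rho)} .$$
Note that $1/3<\lambda<1/2$.

A *hypothesis* is a set $H$ of edges. Under it the edges in $H$ have success probability $p$ and the others have $q$. A prior is given by a finite list of hypotheses, repetitions allowed, with positive weights $w(H)$ of total $|w|$.

Charge a loss of 1 for playing an edge outside the true $H$, and a loss of $\lambda$ for playing $*$. Let $L_n(w,S)$ be the sum over $H$ of $w(H)$ times the expected loss in $n$ plays. The expected winnings are $np-(p-q)L_n(w,S)/|w|$, so we wish to minimize $L_n$.

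We update the weights by likelihood ratios relative to the empty hypothesis. A success on edge $a$ multiplies $w(H)$ by $1/\rho$ for each $H$ containing $a$, and a failure multiplies it by $\rho$. No other weights change. If $a_s$ is the arm used on play $s$ and $w_s$ denotes the weights just before that play, then
$$L_n(w,S)=E_\emptyset\sum_{s=1}^n \ell(w_s,a_s),\qquad \ell(w,a)=\sum_{H\not\ni a}w(H),\quad \ell(w,*)=\lambda|w| .\tag{2.1.1}$$
Under $E_\emptyset$ every play of an edge succeeds with probability $q$.

**2.2.** For $v\in V_i$ let $H_v$ consist of the edges leaving $v$ and the edges entering $V_i\setminus\{v\}$. Let $H_v'$ be its complement. These $2N$ pairs are the *control hypotheses*, and their contribution to $L_n$ is the *control loss*.

Among the sets $H_v$ with $v\in V_i$, an edge leaving $u\in V_i$ belongs only to $H_u$, while an edge entering $u$ belongs to all except $H_u$. Since $N\ge3$, it follows that:

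(i) any two distinct edges lie in opposite members of some pair;

(ii) the edges leaving $u\in V_i$ are exactly those lying in $H_u$ and in every $H_v'$ with $v\in V_i\setminus\{u\}$;

(iii) each control hypothesis contains at least one of any three consecutive edges of a walk.

The *standard weights at* $u\in V_i$ assign 1 to the hypotheses named in (ii), $\rho$ to their complements, and $\rho^i$ to both members of each pair of the other class. A failure on an edge from $u$ to $u'$ changes these into $\rho^i$ times the standard weights at $u'$.

We start with standard weights at a vertex that has an outgoing edge. A *position* consists of a vertex $u$, a *height* $y\ge0$ and, if $y\ge1$, a current edge leaving $u$. At height 0 the *legal* moves are the edges leaving $u$, and the edge played becomes current. At positive height only the current edge is legal.

A success raises the height by one and a failure lowers it by one, with one exception. A failure at height 0 *traverses* the edge, and the new position is its head, at height 0.

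The weights that held on arrival at $u$ are the *ground weights*. At height $y$, the hypotheses containing the current edge have $\rho^{-y}$ times their ground weights, and the others have their ground weights. We call the weights *reduced* when they have been rescaled so that the control ground weights are standard.

**Lemma 2.1.** *Consider a position of height $y$, with reduced weights and $n\ge1$ plays remaining. All legal strategies have the same control loss, and no strategy has less. A strategy whose first move is illegal has control loss greater by at least $g(y+1)$.*

**Proof.** In this proof $w$ denotes the control weights only. Let $M(w)$ and $M'(w)$ be the sums, over the pairs, of the smaller and of the larger weight. Call $\ell(w,a)-M(w)$ the *excess* of arm $a$.

We first show that the excess is non-negative after every history, legal or not. This is clear for an edge, which lies outside one member of each pair. The excess of $*$ is $\lambda M'-(1-\lambda)M$. For standard weights in $V_0$ we have $(M,M')=(N(1+\rho),2N)$, and this excess is $(1-\rho)/2$. For standard weights in $V_1$ we have $(M,M')=(2N\rho,N(1+\rho))$, and it is
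$$\frac{N(1-\rho)^2+(1-\rho)(1+3\rho)/2}{3+\rho}\ \ge\ g .$$
Each play of an edge multiplies the product of the two weights of every pair by a common factor, and changes their ratio by $\rho^{\pm1}$. Hence after any history the ratios are odd powers of $\rho$ throughout one class $V_i$. After rescaling, the products are those of the standard weights in $V_i$. Then $M$ is at most, and $M'$ at least, its standard value, so the excess of $*$ is positive.

Next consider the given position. In each pair a legal edge lies in a member of larger or equal weight, so its excess is zero. If $y=0$, any other edge has excess at least $1-\rho$, by (ii). If $y\ge1$, any other edge has excess at least $\rho(\rho^{-y}-1)\ge y(1-\rho)$, by (i). Passing from height 0 to height $y$ leaves $M$ fixed and multiplies $M'$ by $\rho^{-y}$. Since $\lambda M'\ge1$, this adds at least $y(1-\rho)$ to the excess of $*$. Thus every illegal move has excess at least $g(y+1)$.

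The last step is the argument of Theorem 2.1 of [1], applied to all the pairs at once. Writing $\alpha,\alpha'$ for the weights of a pair, put
$$M_s(w)=\sum_{\text{pairs}}\sum_{t=0}^s\binom st\min\{p^tq^{s-t}\alpha,\ q^tp^{s-t}\alpha'\},\qquad \Lambda_n=\sum_{s=0}^{n-1}M_s .$$
Let $w'$ be the weights after one play. For every edge, $E_\emptyset M_s(w')=M_{s+1}(w)$. Also $M_s\le M_0=M$. Therefore $M(w)+E_\emptyset\Lambda_{n-1}(w')$ equals $\Lambda_n(w)$ if an edge is played, and is at least $\Lambda_n(w)$ if $*$ is played. By induction on $n$, every strategy has control loss at least $\Lambda_n(w)$ plus the excess of its first move, and every legal strategy has control loss exactly $\Lambda_n(w)$. ∎

**Lemma 2.2.** *Suppose $H$ contains at least one of any $r+1$ consecutive edges of every walk. From a position of height $y$, the contribution of $H$ to the loss of a legal strategy is at most $C(y+1)$ times its ground weight, for every $n$. Here $C=\tau(r+1)/(1-\rho)$.*

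**Proof.** Under $E_\emptyset$, the number $T$ of plays until failures first outnumber successes has mean $\tau$. So the first traversal takes $(y+1)\tau$ plays on average, and each later one takes $\tau$. In (2.1.1), $H$ contributes only when it omits the edge being played, and it then has its ground weight. After $i$ traversals that weight has been multiplied by at most $\rho^{\lfloor i/(r+1)\rfloor}$. Summing over $i$ gives the factor $y\tau+C\le C(y+1)$. ∎

## 3. The Optimality of $S_1$ and $S_j$.

**3.1.** A two-counter machine is a finite list of labelled instructions acting on non-negative integers $c_1,c_2$. One instruction is "halt". Each of the others has one of the forms

- add 1 to $c_i$ and go to $l$;
- if $c_i=0$ go to $l$, and otherwise subtract 1 from $c_i$ and go to $l'$.

An addition has one *transition*. A test has two, the zero branch and the subtracting branch.

We use Minsky's theorem [15]: there is such a machine for which
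$$A=\{x\ge 0:\ \text{the machine halts when started with } (c_1,c_2)=(x,0)\}$$
is a complete recursively enumerable set. In particular, the complement of $A$ is not recursively enumerable. Fix such a machine. By adding instructions we may assume that the first instruction adds 1 to $c_1$ and is never revisited, and that both counters are zero on halting.

Fix $j\ge1$. Choose an integer $r\ge4$, then an integer $m\ge2$ and a rational $\eta>0$, so that, with $C$ as in Lemma 2.2,
$$r\rho^j\ge2,\qquad 12\,C\rho^m\le1-\rho,\qquad 6\,C\eta\rho^{-r}\le g.\tag{3.1.1}$$

We now define $\Gamma$ and three *data hypotheses* $R_1,R_2,D$. Each label is a vertex of $V_0$. Each transition becomes a path of $2m+2$ edges with new interior vertices, and we divide these edges into $m+1$ consecutive couples. Each data hypothesis contains the first edge of every couple and omits the second, with three exceptions.

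(A) In the first couple of a zero branch, $D$ contains the second edge instead of the first.

(B) In the first couple of a branch subtracting from $c_i$, $R_i$ contains the second edge instead of the first.

(C) In the last couple, $R_i$ contains both edges if the transition adds to $c_i$, and neither if it subtracts from $c_i$.

From the halting vertex $h$, two further paths of $2(j+r)$ edges lead to a new vertex, which lies on a new cycle of length two. All these edges belong to all three data hypotheses, except that $D$ omits edges $j+1,\dots,j+r$ of the first path and edge 1 of the second. Finally we add isolated vertices so that $|V_0|=|V_1|=N$.

No walk has more than four consecutive edges outside $R_i$, or more than $r$ outside $D$. With (iii), this shows that Lemma 2.2 applies to every hypothesis.

The weights $w^x$ consist of the standard control weights at the first label together with
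$$w(R_1)=\eta\rho^{c_1},\qquad w(R_2)=\eta\rho^{c_2},\qquad w(D)=\eta(1+\rho)/2,\tag{3.1.2}$$
where $(c_1,c_2)=(x,0)$.

Let $S^0$ be the legal strategy that takes the branch prescribed by the machine at each test, and takes the first path at $h$. Traversing a couple multiplies the scale of the control weights by $\rho$. Hence a data hypothesis containing exactly one edge of the couple keeps its reduced weight. By (C), whenever $S^0$ arrives at a label the reduced data weights are given by (3.1.2) with the current counters. The outcomes affect how fast the computation proceeds but not its course.

Call a position *light* if the reduced ground weights of the data hypotheses total at most $3\eta\rho^{-r}$. Every position reached by $S^0$ is light. So is every position on the wrong branch of a test reached by $S^0$, until the last edge of that branch is traversed.

**3.2.** Put
$$\kappa=\eta(1-\rho)/4,\qquad \delta=\frac{\kappa}{C(4N+1)} .$$

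**Lemma 3.1.** *Let $w$ be the weights at a position reached by $S^0$, and let $n\ge1$. If the position is $h$ at height 0, assume $n\le j$. Then every strategy $S$ whose first move differs from that of $S^0$ satisfies*
$$L_n(w,S)\ge(1+\delta)L_n(w,S^0)>0 .$$

**Proof.** Take the weights reduced. The ground weights total at most $4N+1$, so Lemma 2.2 gives $L_n(w,S^0)\le C(4N+1)(y+1)$. This loss is positive because every edge lies outside some control hypothesis. It is therefore enough to prove
$$L_n(w,S)-L_n(w,S^0)\ge\kappa(y+1).\tag{1}$$

I: *The first move of $S$ is illegal.* At any light position, Lemma 2.2 and (3.1.1) bound the data loss of a legal strategy by $g(y+1)/2$. By Lemma 2.1, a strategy beginning illegally is worse than every legal one by at least $g(y+1)/2$. This gives (1), since $\kappa\le g/2$. It also shows that an optimal strategy never moves illegally from a light position.

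II: *The position is a test of $c_i$, at height 0, and $S$ begins on the wrong branch.* We may assume that $S$ continues optimally. By case I it then plays legally at least until the $2m$-th traversal. It may, however, change branches whenever it returns to height 0 at the test vertex. Its control loss is at least that of $S^0$, so we need only compare data losses.

Let $e$ and $e'$ be the first edges of the right and wrong branches. Each lies outside exactly one data hypothesis. Let these two hypotheses have weights $\alpha$ and $\alpha'$ respectively, and let the third have weight $\beta$. Then
$$(\alpha,\alpha')=\begin{cases}\big(\eta(1+\rho)/2,\ \eta\big)&\text{if } c_i=0,\\[2pt] \big(\eta\rho^{c_i},\ \eta(1+\rho)/2\big)&\text{if } c_i\ge1 .\end{cases}$$
In both cases $\Delta=\alpha'-\alpha\ge2\kappa$.

Evaluate (2.1.1) for both strategies on the same sequence of outcomes, so that their first $2m$ traversals occur at the same times. The data loss per play is as follows.

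| | right branch | wrong branch |
|---|---|---|
| first edge | $\alpha$ | $\alpha'$ |
| second edge | $\rho(\alpha'+\beta)$ | $\rho(\alpha+\beta)$ |

On edges $3,\dots,2m$ it is the same for both branches. Count only plays up to the $2m$-th traversal or the horizon, whichever comes first. Let $U_1$ and $U_2$ be the numbers of these plays that $S$ makes on the first and second edges of the wrong branch. Over these plays the data loss of $S$ exceeds that of $S^0$ by
$$\Delta\,E_\emptyset(U_1-\rho U_2).\tag{2}$$

Suppose $S$ plays $e'$ at height 0 on play $s$, and put $t_s=E_\emptyset\min(T,n-s)$, with $T$ as in Lemma 2.2. With probability $q$ the play succeeds, and then on average $t_s$ further plays of $e'$ occur before the height returns to 0 or play ends. With probability $p$ it fails, and then on average $t_s$ plays of the second edge follow. The contribution to $E_\emptyset(U_1-\rho U_2)$ is therefore
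$$1+qt_s-\rho p\,t_s=1 .$$
Thus (2) equals $\Delta$ times the expected number of plays of $e'$ at height 0, which is at least $\Delta$.

After $2m$ traversals the data weights total at most $3\eta\rho^m$. The remaining data loss of $S^0$ is then at most $3C\eta\rho^m\le\kappa$, and that of $S$ is non-negative. The total difference is at least $\Delta-\kappa\ge\kappa$.

III: *The position is $h$ at height 0, $n\le j$, and $S$ begins on the second path.* Then $S^0$ has no data loss, while $S$ has data loss at least $w(D)\ge\kappa$. Again $S$ cannot have smaller control loss. ∎

**Lemma 3.2.** *Let $w$ be the weights at $h$, at height 0, and let $S'$ be the legal strategy that takes the second path. Then $L_n(w,S^0)\ge(1+\delta)L_n(w,S')>0$ for all large $n$.*

**Proof.** Take the weights reduced. The control losses are equal. By (2.1.1), as $n\to\infty$ the data loss of $S^0$ tends to $\tau r\rho^jw(D)\ge2\tau w(D)$, and that of $S'$ tends to $\tau w(D)$. Since $\tau w(D)>\kappa$ and $0<L_n(w,S')\le C(4N+1)$, the lemma follows. ∎

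**3.3.** Say that a distribution $F$ is *close* to $G$ if $G\le cF\le(1+\delta/2)G$ at every point, for some constant $c$. The tolerance $\delta$ does not depend on $x$.

**Theorem 3.1.** *Let $p\in(1/2,1)$ be rational, $q=1-p$, and $j\ge1$. There are an integer $k$ and a computable sequence of rational distributions $F_x$ on $\{p,q\}^k$, with a common support, such that the following holds for every $F$ close to $F_x$. The strategies $S_1,\dots,S_j$ coincide and never meet a tie, and*

*(a) if $x\notin A$, this strategy is the unique optimal strategy for every $n$;*

*(b) if $x\in A$, it is not optimal for any sufficiently large $n$.*

**Proof.** Delete the arm $*$, and let $F_x$ be $w^x$ normalized. If $F$ is close to $F_x$, it is given by weights between $w^x$ and $(1+\delta/2)w^x$. These bounds persist after every history. They change the loss of any strategy by a factor between 1 and $1+\delta/2$. Hence the comparisons of Lemmas 3.1 and 3.2 remain strict under $F$.

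Lemma 3.1 with $n\le j$ shows that each of $S_1,\dots,S_j$ must follow $S^0$. If $x\notin A$, then $h$ is never reached and the lemma applies for all $n$. Conditioning on the first departure from $S^0$ shows that any strategy which departs from it is strictly worse. If $x\in A$, a finite string of failures brings $S^0$ to $h$. By Lemma 3.2, changing to $S'$ after that history is an improvement for all large $n$. ∎

**Corollary 3.1.** *For this fixed $k$, with ties broken in favor of the lowest-numbered arm:*

*(a) The set of rational $F$ on $\{p,q\}^k$ for which $S_j$ is optimal for every $n$ is $\Pi^0_1$-complete, and so undecidable.*

*(b) There is no computable function $n_0(F)$ such that optimality for $n\le n_0(F)$ implies optimality for all $n$.*

*(c) For every consistent, effectively axiomatized theory containing Peano arithmetic, there is an $F$ for which $S_j$ is optimal for every $n$ but the theory does not prove this.*

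**Proof.** For a given $n$, optimality is decided by backward induction in rational arithmetic. With Theorem 3.1 this gives (a), and (b) follows. For $x\in A$ the theory in (c) proves failure at some $n$, so it does not prove optimality for $F_x$. The $x$ for which it does prove optimality thus form a recursively enumerable subset of the complement of $A$. This subset must be proper. ∎

## 4. The Case in Which One Arm Is Known.

In Theorem 3.1 the strategy $S_1$ is always consistent. This follows from a standard martingale argument, which we record for use in Section 5.

**Lemma 4.1.** *Let $S_1$ be used with any prior of finite support. With probability one the a posteriori distribution converges, and its limit gives positive probability to the true hypothesis. Moreover, the true success probability of any arm used infinitely often is at least the limiting a posteriori mean of every arm.*

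**Proof.** The a posteriori probability of each hypothesis $H$ is a bounded martingale. If $\pi(H)$ is its limit, the probability that $H$ is true and $\pi(H)=0$ is $E[\pi(H);\pi(H)=0]=0$. On the event that an arm is used infinitely often, its success probability is the limit of its observed frequencies, and so equals its limiting a posteriori mean. Such an arm has the largest a posteriori mean infinitely often. ∎

Suppose all success probabilities are $p$ or $q$. An arm whose true probability is $p$ then has limiting mean greater than $q$. If such an arm exists, arms of probability $q$ are used only finitely often, and so $S_1$ is consistent. One known arm destroys this property.

**Theorem 4.1.** *Let $p\in(1/2,1)$ be rational and $q=1-p$. There are an integer $k$, a rational $\mu\in(q,p)$, and a computable sequence of rational distributions $G_x$ on $\{p,q\}^k\times\{\mu\}$ with the following property. For every $F$ close to $G_x$, the quantity $np-\max_SW_n(F,S)$ is bounded in $n$, and*

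*(a) if $x\notin A$, then $S_1$ is the unique optimal strategy for every $n$;*

*(b) if $x\in A$, then $\limsup W_n(F,S_1)/n<p$, so $S_1$ is inconsistent.*

**Proof.** Take $j=1$ and the weights $w^x$. This time keep $*$ and delete the two arms leaving $h$.

Every hypothesis still contains an available edge. Consider the strategy that plays the $k$ available edges in cyclic order, each until its failures outnumber its successes. The argument of Lemma 2.2 bounds its loss by $|w|\tau k/(1-\rho)$. This proves the first assertion.

If $x\notin A$, then $S^0$ never uses a deleted arm, and deletion only removes competitors. So (a) follows from Lemma 3.1 as before.

If $x\in A$, Lemma 3.1 with $n=1$ shows that $S_1$ follows $S^0$ until it reaches $h$, which happens with positive probability. Take the weights reduced there, and put $M=N(1+\rho)$. Every remaining edge is illegal and has immediate loss at least $M+1-\rho$. The arm $*$ has immediate loss at most $M+(1-\rho)/2+3\eta$, which is at most $4N+1$. The difference exceeds $\kappa$, so the ratio is at least $1+\delta$. Hence $S_1$ plays $*$, and it does so for every $F$ close to $G_x$. This play leaves the a posteriori distribution unchanged. So $S_1$ plays $*$ forever, earning $\mu<p$ per play. ∎

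**Corollary 4.1.** *Let $\mathcal P$ be any property of Bernoulli bandits with rational success probabilities and rational prior of finite support. Suppose $\mathcal P$ holds whenever $S_1$ is optimal for every $n$, and fails whenever $S_1$ is inconsistent. Then the set of bandits with property $\mathcal P$ is not recursively enumerable.*

**Proof.** $G_x$ has property $\mathcal P$ exactly when $x\notin A$. ∎

For example, it is undecidable whether the amount by which $S_1$ falls short of the optimal winnings is bounded, whether it is $O(\log n)$, and whether it is $o(n)$.

## 5. The Limiting Winnings per Play.

The loss per play in Theorem 4.1(b) may be very small, because a long computation is unlikely to be completed. We now arrange that it is completed with probability one under hypotheses carrying most of the prior. Unlike the preceding constructions, this one uses exact equalities among a priori probabilities. Write $V(F)=\lim W_n(F,S_1)/n$.

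**Theorem 5.1.** *Both statements below hold however $S_1$ breaks ties.*

*(a) For every $\varepsilon>0$ there are an integer $k$, a rational $q$, and a computable sequence of rational distributions $J_x$ on $\{0,q,1-q,1\}^k$ with the following property. If $x\in A$, then $S_1$ is consistent and $V(J_x)\ge1-\varepsilon$. If $x\notin A$, then $V(J_x)\le\varepsilon$.*

*(b) There are an integer $k$ and a rational distribution $J$ on $\{0,\frac15,\frac25,\frac35,1\}^k$ for which $V(J)$ is not a computable real number.*

**Proof.** Start from the model of Section 3 with $j=1$. Delete $*$ and the two arms leaving $h$, and scale $w^x$ to have total weight $\zeta=q^2/2$. Call these hypotheses *old*.

Put $\nu=\lfloor1/q\rfloor$ and add arms $b_1,\dots,b_\nu$. Under each old hypothesis, every $b_i$ has the success probability of the first edge of the first path from $h$. Add hypotheses $K_1,\dots,K_\nu$ of weight $q$ each, and $K_0$ of weight $1-\nu q$ if this is positive. Under these, every edge has success probability $q$. The arm $b_i$ has success probability 1 under $K_i$ and 0 under the other $K$'s.

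Until some $b_i$ is played, the $K$'s keep their weights, and their mixture gives every arm the same mean $q$. The old hypotheses therefore determine the choice of $S_1$. By Lemma 3.1 it follows $S^0$, and it first plays one of the $b_i$ on arriving at $h$. Under each $K_i$, every traversal is completed with probability one. So if $x\notin A$, the winnings per play under each $K_i$ are $q$.

Suppose $x\in A$ and $K_i$ is true, with $i\ge1$. On arrival at $h$ the old weights total less than $q^2$, since ground weights never increase. From here on update weights by the plain likelihoods. The *score* of an arm is the weighted sum of its success probabilities, and $S_1$ maximizes it.

After one or more of the $b$'s have been tried and all have failed, an untried $b$ has score at least $q$. An edge has score less than $q(1-q)+q^2=q$, and a tried $b$ has score less than $q^2$. Hence $S_1$ tries new $b$'s until it reaches $b_i$. Thereafter $b_i$ has score at least $q$ and every other arm has score less than $2q^2<q$. So the winnings per play tend to 1.

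The other hypotheses are covered by Lemma 4.1, whether or not $x\in A$. Every edge has a posteriori mean at least $q$, so under $K_0$ the winnings per play tend to $q$. Under an old hypothesis $H$, an edge in $H$ has limiting mean greater than $q$, so the winnings per play tend to $p$. By bounded convergence,
$$V(J_x)=\frac{\zeta p+q+\nu q(1-q)\,\mathbf 1_A(x)}{1+\zeta}.\tag{1}$$
For $x\in A$ the limit under every hypothesis is its largest success probability, so $S_1$ is consistent. If $q=1/\nu$, then (1) is at least $1-q$ for $x\in A$ and at most $2q$ otherwise. Taking $\nu$ large proves (a).

For (b) we let the observations choose the input. Take $q=2/5$, so that $\rho=2/3$. Let $a$ be the first edge out of the first label. Before scaling the old weights, make two changes in $w^0$: give $R_1$ weight $\eta/2$, and give $a$ success probability $1/5$ under $R_1$.

A success on $a$ now multiplies $w(R_1)$ by $1/2$, and a failure multiplies it by $4/3$. Until $a$ is traversed this weight is at most $\eta/2$. Since $p-1/5=2(p-q)$, the immediate data loss of $a$ is at most $\eta<g$. By Lemma 2.1, $S_1$ stays on $a$ until it is traversed.

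If the traversal takes $x$ successes and $x+1$ failures, $R_1$ is left with weight
$$\frac\eta2\Big(\frac12\Big)^x\Big(\frac43\Big)^{x+1}=\eta\rho^{x+1}.$$
This is exactly its weight after the first traversal in the unmodified model with input $x$. The strategy $S^0$ never returns to $a$, and the modification only makes $a$ less attractive. So $S_1$ proceeds as for input $x$. Under each $K_i$ the value $x$ has probability
$$\pi_x=\frac1{x+1}\binom{2x}{x}q^xp^{x+1}.$$

The old weights at $h$ total at most $4\zeta/3<q^2$, and every old hypothesis contains an available edge other than $a$. The preceding argument therefore gives (1) with $\mathbf 1_A(x)$ replaced by $\sum_{x\in A}\pi_x$.

If this sum were computable, we could decide whether $x\in A$ as follows. Enumerate $A$ until the part of the sum not yet accounted for is certified to be less than $\pi_x$, and then see whether $x$ has appeared. Hence $V(J)$ is not computable. ∎

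## 6. The Two-armed Problem with General Distributions.

The observations in Section 2.1 of [1] need not be binomial. With that freedom, two arms are enough.

**Theorem 6.1.** *There is a fixed finite list of hypotheses about two random variables $X$ and $Y$, each taking finitely many rational values with rational probabilities, for which it is undecidable, given a rational prior, whether $S_1$ maximizes the expected sum of $n$ observations for every $n$.*

**Proof.** Insert a new label in the middle of every transition of the machine. The first half performs the original action and the second half does nothing.

Represent a configuration by $z=(\sigma,c_1,c_2)$, where $\sigma$ is the indicator vector of the current label. Each transition $e$ adds a fixed integer vector $d_e$ to $z$. Let $u_i$ be the sum of the coordinates of $\sigma$ at the labels inserted in zero branches for $c_i$. For any integer vector $z$ put
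$$v(z)=\max\Big\{\max_l(-\sigma_l),\ -c_1,\ -c_2,\ \min(u_1,c_1),\ \min(u_2,c_2)\Big\}.$$
If $z$ occurs in the computation, then $v(z)\le0$. For such $z$ we have $v(z+d_e)\ge1$ unless $e$ is the machine's next transition.

The function $P=\max(u_1,c_1)+\max(u_2,c_2)$ is the maximum of four integer linear forms. Since $\min(u,c)+\max(u,c)=u+c$, the function $P+v$ is also the maximum of finitely many integer linear forms, say $I$ of them. Put $B=4(I+4)$. We introduce hypotheses whose weights at $z$ are to be as follows:

- for each form $f$ of $P$, a hypothesis favoring $X$, of weight $B^{2f(z)+1}$;
- for each form $f$ of $P+v$, a hypothesis favoring $Y$, of weight $B^{2f(z)}$;
- one more hypothesis favoring $Y$, of weight $\theta B^{\sigma_h-1}$, where $0<\theta\le4B$ is chosen below.

Number the hypotheses $1,2,\dots$. The weight of the $t$-th is a constant times $B^{f_t(z)}$, with $f_t$ linear. Identify the transitions with distinct negative integers. Under hypothesis $t$, let $X=e$ with probability $\epsilon B^{f_t(d_e)}$ for each transition $e$, and let $X=4t$ otherwise. Choose the rational $\epsilon>0$ so small that under every $t$ we have $\Pr(X<0)\le1/2$ and $|E_tX-4t|<1/2$.

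Let $Y$ be the constant $E_tX-1$ if $t$ favors $X$, and the constant $E_tX+1$ otherwise. Thus each use of the inferior variable loses one unit. An observation of $Y$, or a positive value of $X$, identifies the hypothesis. The observation $X=e$ replaces $z$ by $z+d_e$, apart from a common factor in the weights. The prior is given by the initial configuration with input $x$.

Let $W^+$ and $W^-$ be the total weights favoring $X$ and $Y$. Playing $Y$ and continuing correctly has total loss $W^+$. Playing $X$ has total loss at least $W^-$. Playing $X$, and then $Y$ if the hypothesis is still unknown, has total loss at most $W^-+W^+/2$.

At a non-halting configuration of the computation, $P\ge0$ and
$$W^-\le(I+4)B^{2P}\le W^+/4 .$$
So $X$ is the only optimal move, for every horizon. After a wrong transition, $W^-\ge B^{2P+2}>W^+$, so $Y$ is the only optimal move, and it ends the uncertainty. Hence $S_1$ is optimal for every $n$ if $x\notin A$.

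The halting configuration is the same for all $x$, and there $W^+=4B$. Let $\epsilon_0$ be the least of the probabilities $\epsilon B^{f_t(d_e)}$. It does not depend on $\theta$. Choose $\theta$ so that $W^-=(1-\epsilon_0/3)W^+$ at the halting configuration. The other hypotheses favoring $Y$ have total weight at most $I$ there, so $0<\theta\le4B$.

If $x\in A$, then $S_1$ reaches this configuration with positive probability and plays $X$. After a negative outcome, the weights multiplied by their likelihoods total at least $\epsilon_0W^-$ in each of the two classes. So when at least two plays remain, the loss of $S_1$ is at least
$$(1+\epsilon_0)W^-=(1+\epsilon_0)(1-\epsilon_0/3)W^+>W^+ .$$
Playing $Y$ is strictly better, and the theorem is proved. ∎

These arguments do not settle the case of two Bernoulli arms, the case of independent arms, or the case of priors on $\{p,q\}^k$ with $p+q\ne1$.
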